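# A Sharp Threshold on the Update Parameter for Global Convergence of the Broyden-Like Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima proved global convergence of the Broyden-like method with a derivative-free line search when the update parameters $\theta_k$ stay in a compact subset of $(0,2)$. We study how far this restriction can be relaxed under their hypotheses, namely a bounded level set on which the Jacobian is Lipschitz continuous and nonsingular. We show that global convergence persists if $\theta_k\in(0,2]$ is comparable to a sequence of bounded variation and $\sum\theta_k^2=\infty$. Conversely, let $\theta_k=c(k+1)^{-\alpha}$ with $1/2<\alpha\le1$, or $\theta_k=c(k+2)^{-1/2}(\log(k+2))^{-\gamma}$ with $\gamma>1/2$. We construct a $C^\infty$ diffeomorphism of $R^3$ on which, for suitable initial data and summable line search tolerances, the iterates accumulate on a closed curve containing no solution. Within these scales and in dimension at least three, the condition $\sum\theta_k^2=\infty$ is therefore exact.

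**Key words:** Broyden-like method, derivative-free line search, damped update, global convergence, counterexample

**Abbreviated title:** The Update Parameter of the Broyden-Like Method

**AMS subject classification:** 65H10, 90C53

## 1. Introduction

We are concerned with the equation

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is of class $C^1$. The Broyden-like method replaces the Jacobian $F'(x_k)$ by a matrix $B_k$ obtained from

$$B_{k+1}=B_k+\theta_k\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2},\qquad s_k=x_{k+1}-x_k,\quad y_k=F(x_{k+1})-F(x_k). \tag{1.2}$$

Broyden's update [2] is the case $\theta_k=1$. Moré and Trangenstein [11] used the parameter to keep $B_{k+1}$ nonsingular and obtained global convergence for linear equations. For nonlinear equations, Griewank [5] proved a global result with a derivative-free line search, which may however fail to produce a step. Li and Fukushima [8] gave a line search without this defect. They established global and superlinear convergence under the condition

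$$|\theta_k-1|\le\bar\theta<1. \tag{1.3}$$

Burdakov and Kamandi [3] extended that theorem to multipoint secant and interpolation methods, again under (1.3). We know of no global result for nonlinear equations that goes beyond (1.3), and of no example showing how fast $\theta_k$ may decrease.

Formula (1.2) averages the old and the new secant information with weight $\theta_k$. This suggests that the right condition for small weights is $\sum\theta_k=\infty$, and for affine $F$ that condition does suffice. On the other hand, the argument of [8] bounds the sum of the first $k$ squared secant errors, weighted by $\theta_j(2-\theta_j)$, by $o(k)$. This gives no conclusion for $\theta_k=(k+1)^{-\alpha}$ with any $\alpha>0$.

Our aim is to show that the threshold lies between these two, at $\alpha=1/2$. Under the hypotheses of [8] on $F$, we prove global convergence when $\theta_k\in(0,2]$ is comparable to a sequence of bounded variation and $\sum\theta_k^2=\infty$. The proof compares $B_k$ with a multiple of the Jacobian of the size of $\theta_k$.

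Our main result is the converse for the two families named in the abstract. For each of these sequences there is a $C^\infty$ diffeomorphism of $R^3$, affine outside a compact set, on which the method fails for suitable initial data and summable tolerances. These sequences are the usual gains of stochastic approximation [12], and they include $\theta_k=1/(k+1)$.

Near the threshold the tolerances need no tuning. For the logarithmic family, and with a $C^2$ mapping for $1/2<\alpha<3/5$, any positive tolerances of order $O(\theta_k^2)$ will do if the run starts at a sufficiently large index. In these cases the residual norm decreases at every step.

Prescribing an orbit and then fitting a function to it is the standard way to obtain quasi-Newton counterexamples; see Dai [4]. The closest construction known to us is that of Liu, Wang, Wen, Yuan and Zhang [9] for the DFP method. They realize a planar spiral with square summable steps by corrections with disjoint supports, and we also use such corrections. Our orbit has a different mechanism. It follows a space curve of total torsion $2\pi$, and the rows of $B_k$ follow the parallel normal frame of Bishop [1]. Questions about convergence of the matrices (1.2), which we do not consider, are studied by Mannel [10].

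Section 2 contains the convergence results. Section 3 contains the counterexample and the resulting characterization.

## 2. Global Convergence with Diminishing Parameters

We first recall the method of [8], with (1.3) removed. We write $F_k=F(x_k)$, and $\|\cdot\|_F$ denotes the Frobenius norm.

**Algorithm 1 (Broyden-Like Method):**

**Step 0.** Fix $\rho,\beta\in(0,1)$, $\sigma_1,\sigma_2>0$, and tolerances $\eta_k>0$ with $\sum\eta_k\le\eta<\infty$. Take a point $x_0$ and a nonsingular matrix $B_0$, and set $k:=0$.

**Step 1.** If $F_k=0$, terminate. Otherwise put $p_k=-B_k^{-1}F_k$.

**Step 2.** Take $\lambda_k=1$ if

$$\|F(x_k+p_k)\|\le\rho\|F_k\|-\sigma_2\|p_k\|^2. \tag{2.1}$$

Otherwise take for $\lambda_k$ the largest $\lambda\in\{1,\beta,\beta^2,\ldots\}$ with

$$\|F(x_k+\lambda p_k)\|\le(1+\eta_k)\|F_k\|-\sigma_1\|\lambda p_k\|^2. \tag{2.2}$$

**Step 3.** Put $x_{k+1}=x_k+\lambda_kp_k$, compute $B_{k+1}$ from (1.2), increase $k$ by one and return to Step 1.

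As in [8], the convergence statements concern infinite runs in which every $B_k$ is nonsingular. The hypotheses on $F$ are also those of [8].

**Assumption A** (i) The set $\Omega=\{x\mid\|F(x)\|\le e^\eta\|F_0\|\}$ is bounded.

(ii) $F'$ is Lipschitz continuous on $\Omega$.

(iii) $F'(x)$ is nonsingular at each point of $\Omega$.

Define

$$h_k=\|s_k\|,\quad u_k=\frac{s_k}{h_k},\quad v_k=\frac{y_k}{h_k},\quad \mu_k=\frac1{\|p_k\|},\quad w_k=B_ku_k=-\mu_kF_k,$$

and $d_k=h_k^2+\big|\,\|F_{k+1}\|-\|F_k\|\,\big|$. The letter $C$ stands for positive constants independent of $k$. The first lemma is essentially Lemmas 2.1, 2.3 and 2.4 of [8].

**Lemma 2.1** *Under Assumption A, the iterates lie in a compact subset of the interior of $\Omega$, and $\sum d_k<\infty$. In particular, $\{\|F_k\|\}$ converges.*

**Proof** With $\sigma_0=\min\{\sigma_1,\sigma_2\}$, both tests in Step 2 give

$$\|F_{k+1}\|+\sigma_0h_k^2\le(1+\eta_k)\|F_k\|. \tag{2.3}$$

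Hence $\|F_k\|\le\|F_0\|\prod_{j\ge0}(1+\eta_j)<e^\eta\|F_0\|$, which proves the first assertion. Summing (2.3) gives $\sum h_k^2<\infty$. The positive increments of the nonnegative sequence $\{\|F_k\|\}$ are summable by (2.3), so its total variation is finite. □

Let $A_k=\int_0^1F'(x_k+ts_k)\,dt$, so that $v_k=A_ku_k$. By Lemma 2.1 and Assumption A, there is $m_0>0$ such that, for large $k$,

$$\|v_k\|\ge m_0,\qquad \|A_k\|_F\le C,\qquad\|A_{k+1}-A_k\|_F\le C(h_k+h_{k+1}). \tag{2.4}$$

**Lemma 2.2** *Let Assumption A hold and suppose that $\lim\|F_k\|>0$. Then, for large $k$,*

$$w_k^Tv_k\le C(\mu_kh_k+\mu_k^2d_k). \tag{2.5}$$

**Proof** If $\lambda_k=1$, then $\mu_k=1/h_k$ and

$$w_k^Tv_k=-\mu_k^2F_k^Ty_k=\tfrac12\mu_k^2\big(\|F_k\|^2-\|F_{k+1}\|^2+\|y_k\|^2\big)\le C\mu_k^2d_k .$$

If $\lambda_k<1$, the step $s_k/\beta$ was rejected, so $\|F(x_k+s_k/\beta)\|>\|F_k\|-\sigma_1h_k^2/\beta^2$. Since $\|F_k\|$ is bounded away from zero, the left side equals

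$$\|F_k\|+\frac{h_kF_k^Tv_k}{\beta\|F_k\|}+O(h_k^2).$$

Thus $-F_k^Tv_k\le Ch_k$, and multiplication by $\mu_k$ gives (2.5). □

We can now prove global convergence.

**Theorem 2.1** *Let Assumption A hold. Suppose that there are a constant $c_0>0$ and a positive sequence $\{a_k\}$ such that*

$$c_0a_k\le\theta_k\le a_k\le2,\qquad\sum_{k}|a_{k+1}-a_k|<\infty,\qquad\sum_ka_k^2=\infty. \tag{2.6}$$

*Then the iterates of Algorithm 1 converge to a solution of (1.1).*

**Proof** Suppose that $\lim\|F_k\|>0$, and consider only large $k$. Put

$$E_k=B_k-a_kA_k,\qquad\tilde E_k=B_{k+1}-a_kA_k,\qquad e_k=1+\|E_k\|_F^2 .$$

We have $\tilde E_k=E_k+\theta_k(v_k-w_k)u_k^T$ and $E_ku_k=w_k-a_kv_k$. Therefore

$$\|\tilde E_k\|_F^2-\|E_k\|_F^2=-\theta_k\Big[(2-\theta_k)\|w_k\|^2+(2a_k-\theta_k)\|v_k\|^2-2(1+a_k-\theta_k)w_k^Tv_k\Big]. \tag{2.7}$$

Let $\delta=c_0m_0^2/4$. By (2.4)–(2.6) and Young's inequality, the right side of (2.7) is at most

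$$-4\delta a_k^2+Ca_k\mu_kh_k+C\mu_k^2d_k\le-2\delta a_k^2+C\mu_k^2d_k .$$

Moreover, $\mu_k^2=\|w_k\|^2/\|F_k\|^2\le Ce_k$. It follows that

$$1+\|\tilde E_k\|_F^2\le(1+Cd_k)e_k-2\delta a_k^2. \tag{2.8}$$

Next, (2.4) gives $\|E_{k+1}-\tilde E_k\|_F\le Ca_k(h_k+h_{k+1})+C|a_{k+1}-a_k|$. Using Young's inequality again, we obtain

$$e_{k+1}\le\Big(1+C\big(d_k+d_{k+1}+|a_{k+1}-a_k|\big)\Big)\big(1+\|\tilde E_k\|_F^2\big)+\delta a_k^2 .$$

Together with (2.8), this yields

$$e_{k+1}\le(1+\varepsilon_k)e_k-\delta a_k^2$$

for a summable nonnegative sequence $\{\varepsilon_k\}$. Hence $\{e_k\}$ is bounded, and summation gives $\sum a_k^2<\infty$, contrary to (2.6).

Thus $F_k\to0$. By Assumption A, $F$ has finitely many zeros in $\Omega$. Since $h_k\to0$, the iterates converge to one of them. □

Condition (2.6) covers every monotone sequence $\{\theta_k\}\subset(0,2]$ with $\sum\theta_k^2=\infty$. With $a_k\equiv2$, it also covers arbitrary parameters in $[\theta_{\min},2]$, where $\theta_{\min}>0$.

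The next theorem applies, for instance, to $\theta_k=(k+1)^{-\alpha}$ with $0\le\alpha\le1/2$. Its counting argument is adapted from [8, Theorem 2.2].

**Theorem 2.2** *In addition to the hypotheses of Theorem 2.1, let $\sup\theta_k<2$, let $\{a_k\}$ be nonincreasing, and let $\sum_{j\le k}a_j=O(ka_k)$. Then the convergence is R-superlinear.*

**Proof** Let $x^*$ be the limit. Put $J=F'(x^*)$, $\zeta_k=\|(B_k-J)u_k\|$ and $\varepsilon_k=\|v_k-Ju_k\|$, so that $\varepsilon_k\to0$. For some $\delta>0$, (1.2) gives

$$\|B_{k+1}-J\|_F^2-\|B_k-J\|_F^2\le(|1-\theta_k|\zeta_k+\theta_k\varepsilon_k)^2-\zeta_k^2\le-\delta\theta_k\zeta_k^2+C\theta_k\varepsilon_k^2 .$$

Since $\sum a_k=\infty$, we obtain

$$c_0a_k\sum_{j\le k}\zeta_j^2\le\sum_{j\le k}\theta_j\zeta_j^2=o\Big(\sum_{j\le k}a_j\Big)=o(ka_k).$$

So the arithmetic means of $\zeta_k^2$ tend to zero.

When $\zeta_k$ is small, the inequality $\|Jp_k\|\le\|F_k\|+\zeta_k\|p_k\|$ gives $\|p_k\|\le C\|F_k\|$. Then

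$$\|F(x_k+p_k)\|\le C(\zeta_k+o(1))\|F_k\|,$$

and (2.1) holds if $\zeta_k$ is small enough and $k$ is large. For each $\varepsilon>0$, we therefore have $\|F_{k+1}\|\le\varepsilon\|F_k\|$ on a set of indices of density one. Using (2.3) for the other indices, we conclude that $\|F_k\|^{1/k}\to0$. Hence $\|x_k-x^*\|^{1/k}\to0$. □

**Example.** Let $F(x)=x$ on $R$, $x_0\ne0$, $B_0=4$ and $\theta_k\equiv\theta\ge2$. Then $B_k=1+3(1-\theta)^k$, so

$$|x_{k+1}|\ge\big(1-\tfrac12(\theta-1)^{-k}\big)|x_k| .$$

For $\theta=2$ the convergence is not superlinear, and for $\theta>2$ the iterates stay away from the solution. Thus a positive constant parameter guarantees global convergence exactly when $\theta\le2$.

**Remark.** If $F$ is affine and nonsingular and $0<\theta_k\le1$, then $\sum\theta_k=\infty$ suffices. Indeed, with $a_k=1$ the right side of (2.7) is $-\theta_k(2-\theta_k)\|w_k-v_k\|^2$, and the left side telescopes. So $w_k-v_k\to0$ along a subsequence. If $\lim\|F_k\|>0$, then $\mu_k$ is bounded along this subsequence, and (2.5) contradicts (2.4).

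## 3. Failure with Square Summable Parameters

In this section we show that, for nonlinear equations, divergence of $\sum\theta_k$ is not enough. We treat the following parameters.

**Assumption B** One of the following holds, with constants $c,c'>0$.

(a) $\theta_k=c(k+1)^{-\alpha}$ with $1/2<\alpha\le1$. Moreover, $\eta_k\sim c'/(k\log^2k)$ if $\alpha<1$, and $\eta_k\sim c'/(k\log k\,(\log\log k)^2)$ if $\alpha=1$.

(b) $\theta_k=c(k+2)^{-1/2}(\log(k+2))^{-\gamma}$ with $\gamma>1/2$, and $\eta_k=O(\theta_k^2)$.

(c) $\theta_k=c(k+1)^{-\alpha}$ with $1/2<\alpha<3/5$, and $\eta_k=O(\theta_k^2)$.

Cases (b) and (c) include tolerances proportional to $(k+1)^{-2}$, as used in [3].

We first construct a singular orbit, in which $B_ks_k=0$ and the third component of $F$ is constant. In the time variable $\sum\theta_k$, the first two rows of $B_k$ then move approximately by parallel transport along the path of the iterates. The path of the first two components of $F$ turns at a rate given by the torsion. If the total torsion is $2\pi$, the residual can describe a circle while the iterates describe a closed curve. Afterwards we fit a mapping to this orbit, make the matrices nonsingular, and verify the line search.

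We identify $R^3$ with $\mathbb C\times R$. Complex numbers serve as vectors in $R^2$ and, when they multiply, as $2\times2$ matrices. Let $\omega=e^{2\pi i/3}$ and $\mathcal R=\mathrm{diag}(\omega,1)$.

**Lemma 3.1** *There exist a smooth regular $2\pi$-periodic curve $X(\varphi)$ in $R^3$, a smooth function $\psi(\varphi)$ with $\psi'>0$, and a smooth $2\times3$ matrix $N(\varphi)$ with the following properties, where $\nu=\|X'\|$ and $U=X'/\nu$.*

*(i) $NN^T=I$, $NU=0$ and $N'=VU^T$, where $V=(\psi'/\nu)\,ie^{i\psi}$.*

*(ii) The shift $\varphi\mapsto\varphi+2\pi/3$ takes $X,\psi,N$ to $\mathcal RX$, $\psi+2\pi/3$, $\omega N\mathcal R^T$. The functions $\psi$ and $X_3$ are odd, and $\nu$ is even.*

*(iii) There is a $C^\infty$ diffeomorphism $\Phi$ of $R^3$, equal to the identity outside a compact set, with $\Phi((1+z)e^{i\psi(\varphi)},0)=(1+z)X(\varphi)$ for $|z|\le1/2$.*

**Proof** For $b\ge0$ and $d>0$, consider

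$$Y(s)=(P(s),-d\sin3s),\qquad P(s)=e^{is}+be^{-2is}.$$

For $0\le b\le1/2$ we have $|P|^2(\arg P)'=1-2b^2-b\cos3s\ge0$. Equality holds only if $b=1/2$ and $\cos3s=1$, and at such points $Y_3=0\ne Y_3'$. Thus $\arg P$ increases strictly, by $2\pi$ in one period, and $Y,Y'$ are linearly independent everywhere. So $Y/\|Y\|$ is an embedding of the circle. This property is open and does not depend on $d>0$. It therefore holds for $0\le b\le b_*$, with some $b_*\in(1/2,2/3)$. Fix $b=b_*$.

Direct calculation gives

$$\mathrm{Im}(\overline{P'}P'')=1-8b^2+2b\cos3s<0,$$

$$\det(Y',Y'',Y''')=d\big(54b+12b\cos^23s-(120b^2-24)\cos3s\big)>0,$$

the last inequality because $0<120b^2-24<54b$. Hence the curvature $\kappa$ and the torsion $\tau$ are positive.

The total torsion is the length of the curve described by the binormal. We have

$$Y'\times Y''=\big(d\,M(s),\ \mathrm{Im}(\overline{P'}P'')\big),\qquad d\,M=i(Y_3'P''-Y_3''P').$$

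The function $M$ does not depend on $d$. It never vanishes, since $P',P''$ are independent and $(Y_3',Y_3'')\ne0$. So the total torsion tends to zero as $d\to0$, and to the total variation of $\arg M$ as $d\to\infty$.

Since $M(s+2\pi/3)=\omega M(s)$, the winding number of $M$ is nonzero. The third component of the identity

$$(Y'\times Y'')\times(Y'\times Y''')=\det(Y',Y'',Y''')\,Y'$$

shows that $(\arg M)'$ has the sign of $Y_3'$, which changes. Hence the total variation of $\arg M$ exceeds $2\pi$, and we may fix $d$ so that the total torsion equals $2\pi$.

Let $l$ denote arc length. Dilate the curve so that $\oint(\kappa/\tau)\,dl=2\pi$; this does not alter the total torsion. Define $\varphi$ and $\psi$ by $d\varphi=(\kappa/\tau)\,dl$ and $d\psi=\tau\,dl$, both vanishing at $s=0$. Let $X(\varphi)$ be the resulting curve, and put

$$N=-(ie^{i\psi})n_1^T+e^{i\psi}n_2^T,$$

where $n_1$ is the principal normal and $n_2$ the binormal. The Frenet equations give $dN/dl=\kappa(ie^{i\psi})U^T$. Since $\kappa\nu=\tau=\psi'/\nu$, we obtain (i). The symmetries $Y(s+2\pi/3)=\mathcal RY(s)$ and $Y(-s)=\mathrm{diag}(1,-1,-1)Y(s)$ give (ii).

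The formula in (iii) defines an embedding of a planar annulus. Deform the dilation factor to one and the reparametrization $\psi\mapsto s$ to the identity. Then decrease $b$ to zero, and finally decrease $d$ to zero. By the first paragraph, this is an isotopy to the inclusion. An isotopy of a compact submanifold of $R^3$ extends to a compactly supported isotopy of $R^3$ [6, Chapter 8, Theorem 1.3]. This proves (iii). □

Next we introduce the time variable. Regard $\theta_k=\theta(k)$ as a function of a large real variable $k$, and choose $T$ with $T'(k)=-\sum_{i\ge0}\theta'(k+i)$. Comparison with integrals gives $T'\sim\theta$ and $T^{(j+1)}=O(\theta k^{-j})$. The function $T(k+1)-T(k)-\theta(k)$ has derivative zero and limit zero, so it vanishes. Put

$$t_k=T(k),\qquad\vartheta(T(k))=\theta(k).$$

Then $t_{k+1}=t_k+\vartheta(t_k)$ and $t_k\to\infty$.

Let $t=T(k)$. By the chain rule, if $g^{(j)}(k)=O(\Lambda k^{-j})$ for all $j\ge1$, then $d^jg/dt^j=O(\Lambda(k\theta(k))^{-j})$ for all $j\ge1$. Apply this to $\theta(k+i)$ and to $t^{[i]}=T(k+i)$, and note that $k\theta(k)$ is bounded away from zero. For $j\ge1$ we obtain, uniformly in $i\ge-1$,

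$$\frac{d^j}{dt^j}\vartheta(t^{[i]})=O\big(\vartheta(t^{[i]})(k\theta(k))^{-j}\big),\qquad\frac{d^jt^{[i]}}{dt^j}=O(1). \tag{3.1}$$

Let $S^a$ be the class of smooth functions $f(\varphi,t)$, defined for large $t$ and $2\pi$-periodic in $\varphi$, such that

$$\partial_\varphi^i\partial_t^jf=O(t^{a-j})\quad\text{for all }i,j\ge0 .$$

The values may be scalars, vectors or matrices, and $S^{-\infty}=\bigcap_aS^a$. In formulas, $S^a$ also denotes an unspecified member of the class. We write $\langle f\rangle$ for the mean over $\varphi$, and $f_k=f(t_k,t_k)$.

If $\alpha=1$, then $\vartheta$ decays exponentially in $t$. Otherwise $k\theta(k)\asymp t$. So (3.1) shows that $\vartheta\in S^{-1}$, and that $\vartheta\in S^{-1-\delta}$ for some $\delta>0$ in case (a). In case (b), $\vartheta\asymp t^{-1}(\log t)^{-2\gamma}$. In case (c), $\vartheta\asymp t^{-\alpha/(1-\alpha)}$. In all cases $\vartheta$ is integrable.

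Put $f^+(\varphi,t)=f(\varphi+\vartheta(t),t+\vartheta(t))$, and let $f^-$ be given by the inverse substitution. By (3.1), both operations preserve $S^a$, and $(f^\pm)_k=f_{k\pm1}$. Define

$$Df=\frac{f^+-f}{\vartheta}=\int_0^1(\partial_\varphi f+\partial_tf)(\varphi+s\vartheta,t+s\vartheta)\,ds .$$

Taylor's formula gives

$$Df=\partial_\varphi f+\partial_tf+\tfrac12\vartheta\,\partial_\varphi^2f+S^{a-2}\qquad(f\in S^a). \tag{3.2}$$

Since $\vartheta^+=\vartheta(1+D\vartheta)$, we also have $\vartheta^-/\vartheta=1+S^{-2}$.

By Lemma 3.1(i), $N'N^T=0$ and $NU'=-V$. Hence there are smooth functions $W$ and $\hat V$ with

$$N(\varphi+s)N(\varphi)^T=I+s^2W(\varphi,s),\qquad N(\varphi+s)U(\varphi)=s\hat V(\varphi,s), \tag{3.3}$$

where $W(\varphi,0)=-\frac12VV^T$ and $\hat V(\varphi,0)=V$. The threefold symmetry gives $\frac12\langle VV^T\rangle=\kappa_0I$ for a constant $\kappa_0$. Let

$$\ell(t)=\exp\Big(-\kappa_0\int_t^\infty\vartheta\Big).$$

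The next lemma is a version of the classical method of averaging.

**Lemma 3.2** *Let $\mathcal Lg=Dg+g^+E$, where $E=\vartheta W(\varphi,\vartheta)$ or $E=0$.*

*(i) If $f\in S^{-1}$ and $\langle f\rangle\in S^{-2}$, there is $g\in S^{-1}$ with $\mathcal Lg-f\in S^{-\infty}$.*

*(ii) If $f\in S^{-\infty}$, there is $g\in S^{-\infty}$ with $(\mathcal Lg)_k=f_k$ for all large $k$.*

**Proof** We treat $E=\vartheta W$, for which $\langle E\rangle=-\kappa_0\vartheta I+S^{-2}$. For $E=0$, replace $\kappa_0$ by zero and $\ell$ by one.

(i) Let $\mathcal Z^a=\{f\in S^a\mid\langle f\rangle\in S^{a-1}\}$, and take $f\in\mathcal Z^a$ with $a\le-1$. Let $g_1\in S^a$ be the primitive of $f-\langle f\rangle$ in $\varphi$ with mean zero. By (3.2), $\tilde f=f-\mathcal Lg_1\in S^{a-1}$. The function

$$g_0(t)=-\ell(t)\int_t^\infty\langle\tilde f\rangle/\ell$$

belongs to $S^a$ and satisfies $g_0'-\kappa_0\vartheta g_0=\langle\tilde f\rangle$. Also, $\mathcal Lg_0=g_0'+g_0E+S^{a-2}$. It follows that $f-\mathcal L(g_0+g_1)\in\mathcal Z^{a-1}$.

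Repeating this step, we obtain $g^{(j)}\in S^{-j}$, $j\ge1$, with $f-\mathcal L\sum_{j\le i}g^{(j)}\in S^{-i-1}$. We now use Borel's asymptotic summation (cf. [7, Proposition 18.1.3]). Multiply $g^{(j)}$ by a fixed smooth function of $t/\Lambda_j$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. If $\Lambda_j\to\infty$ fast enough, the sum $g$ of these products satisfies $g-\sum_{j\le i}g^{(j)}\in S^{-i-1}$ for every $i$. Since $\mathcal L$ preserves each $S^a$, (i) follows.

(ii) Let the superscript $[i]$ denote evaluation at $(t^{[i]},t^{[i]})$, and put

$$g(t)=-\sum_{i\ge0}(\vartheta f)^{[i]}(I+\vartheta E)^{[i-1]}\cdots(I+\vartheta E)^{[0]} .$$

By (3.1), $(\vartheta E)^{[i]}$ and each of its derivatives in $t$ are $O(\vartheta(t^{[i]})^2)$, which is summable in $i$. So the products and each of their derivatives are bounded uniformly in $i$. For every $j$, the $i$th term and each of its derivatives are therefore $O(\vartheta(t^{[i]})(t^{[i]})^{-j})$. Comparison with an integral gives $g\in S^{-\infty}$. By construction, $g=g^+(I+\vartheta E)-\vartheta f$ when $\varphi=t$. □

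The successive turns of the orbit will be separated by a slow radial drift. For a constant $K>0$, define $z(t)$ and an odd, $2\pi/3$-periodic function $q(\varphi)$ by

$$z=-\frac K{\log t},\quad q=0\quad\text{in case (a)};$$

$$z=K\int_t^\infty\vartheta,\quad1+q'=\frac{\nu^2}{\langle\nu^2\rangle}\quad\text{in cases (b), (c)}.$$

In all cases $z\in S^0$, $z\to0$, $z'$ has constant sign, and $t^{-2}=o(|z'|)$.

**Lemma 3.3** *There are functions $L,G,x,h\in S^0$, with values in $R^{2\times2}$, $\mathbb C$, $R^3$ and $R$ respectively, such that $L_k\to I$ and $h_k\sim\theta_k\nu(t_k)$, and such that $u_k=U(t_k)$ and $C_k=L_kN(t_k)$ satisfy, for large $k$,*

$$x_{k+1}-x_k=h_ku_k,\qquad C_{k+1}=C_k+\theta_k\frac{G_{k+1}-G_k}{h_k}u_k^T. \tag{3.4}$$

*Moreover, for a vector $\xi$ independent of $K$,*

$$G=(1+z)e^{i\psi}+S^{-1},\qquad D|G|=z'(1+q')+S^{-2}, \tag{3.5}$$

$$x=\frac{1+z}{\ell}X-\xi\int_t^\infty\frac{(1+z)\vartheta}{\ell}+S^{-1}. \tag{3.6}$$

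**Proof** *The matrices.* Take $E=\vartheta W$ in Lemma 3.2. The function $\mathcal L(\ell I)=\ell(\kappa_0\vartheta I+E)+S^{-2}$ lies in $S^{-1}$ and has mean in $S^{-2}$. By part (i), there is $L=\ell I+S^{-1}$ with $\mathcal LL\in S^{-\infty}$.

By Lemma 3.1(ii), the transformation $L\mapsto\omega^{-1}L(\varphi+2\pi/3,t)\,\omega$ preserves these two properties. We average over its three powers and then add a correction from part (ii). This gives $(\mathcal LL)_k=0$, that is,

$$L_k=L_{k+1}N(t_{k+1})N(t_k)^T .$$

With $v=L^+\hat V(\varphi,\vartheta)$, (3.3) shows that $C_{k+1}u_k=\theta_kv_k$. Since $C_ku_k=0$, we obtain

$$C_{k+1}=C_k+\theta_kv_ku_k^T. \tag{3.7}$$

Up to $S^{-\infty}$, the mean $\langle L\rangle$ commutes with $\omega$. It is therefore, up to $S^{-\infty}$, multiplication by a complex number $\tilde\ell(t)=\ell+S^{-1}$. The relation $\mathcal LL\in S^{-\infty}$ also gives

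$$\partial_\varphi L=\ell\vartheta\big(\tfrac12VV^T-\kappa_0I\big)+S^{-2}.$$

Hence $L=\tilde\ell\,(I+\vartheta Q(\varphi))+S^{-2}$, where $Q$ is the primitive of $\frac12VV^T-\kappa_0I$ with mean zero. Consequently,

$$v=\tilde\ell\,V(\varphi)\big(1+\vartheta b_0(\varphi)\big)+S^{-2}$$

for a smooth periodic complex function $b_0$ independent of $K$. Write $v=|v|\,ie^{i\chi}$. Then

$$\chi=\psi+\arg\tilde\ell+\vartheta\,\mathrm{Im}\,b_0+S^{-2},\qquad|v|=|\tilde\ell|\frac{\psi'}{\nu}(1+\vartheta\,\mathrm{Re}\,b_0)+S^{-2}. \tag{3.8}$$

*The residuals.* Put

$$r=1+z+z'q,\qquad\Delta=\chi^+-\chi,\qquad m=\frac{r^+-r}{\sin\Delta}=\frac{Dr}{D\chi}\cdot\frac{\Delta}{\sin\Delta}.$$

By (3.2), $Dr=z'(1+q')+S^{-2}$ and $m=z'(1+q')/\psi'+S^{-2}$.

Let $G$ be the intersection of the lines $e^{i\chi^-}(r^-+iR)$ and $e^{i\chi}(r+iR)$. Both $G$ and $G^+$ lie on the second line, and

$$G=e^{i\chi}\Big(r+i\big[m^--r\tan\tfrac{\Delta^-}2\big]\Big),\qquad G^+=e^{i\chi}\Big(r+i\big[m+r\tan\tfrac\Delta2\big]\Big).$$

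The square brackets belong to $S^{-1}$. So $|G|=r+S^{-2}$, and (3.5) follows. Furthermore, $G^+-G=hv$, where

$$h|v|=m-m^-+r\big(\tan\tfrac\Delta2+\tan\tfrac{\Delta^-}2\big).$$

With (3.7), this proves the second equation in (3.4).

From (3.2) and $\vartheta^-/\vartheta=1+S^{-2}$ we obtain

$$\frac{m-m^-}{\vartheta}=\partial_\varphi m+S^{-2},\qquad\frac{\tan(\Delta/2)+\tan(\Delta^-/2)}{\vartheta}=\partial_\varphi\chi+S^{-2}.$$

In the second formula, the terms $\pm\frac12\vartheta\psi''$ in $\Delta/\vartheta$ and $\Delta^-/\vartheta$ have cancelled. Using (3.8), we find

$$\frac h\vartheta=\frac{\nu}{|\tilde\ell|}\Big(1+z+z'q_1+(1+z)\vartheta b_1\Big)+S^{-2}, \tag{3.9}$$

where

$$q_1=q+\frac1{\psi'}\Big(\frac{1+q'}{\psi'}\Big)',\qquad b_1=\frac{\mathrm{Im}\,b_0'}{\psi'}-\mathrm{Re}\,b_0 .$$

In particular, $h_k\sim\theta_k\nu(t_k)$.

*The iterates.* The function $q_1$ is odd and $2\pi/3$-periodic. Hence $\langle X\rangle=\langle q_1X'\rangle=0$: the horizontal components vanish by the threefold symmetry, and the vertical ones by parity. Put

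$$\xi=\langle b_1X'\rangle,\qquad\varrho(t)=\frac{1+z}{|\tilde\ell|},\qquad\bar x=\varrho X-\xi\int_t^\infty\frac{(1+z)\vartheta}{\ell}.$$

By (3.2) and (3.9),

$$\frac h\vartheta U-D\bar x=\frac{z'}{\ell}q_1X'+\frac{(1+z)\vartheta}{\ell}(b_1X'-\xi)-\varrho'X-\tfrac12\vartheta\varrho X''+S^{-2}.$$

Each displayed term on the right belongs to $S^{-1}$ and has mean zero. Both parts of Lemma 3.2, with $E=0$, give $x=\bar x+S^{-1}$ such that $(Dx)_k=h_ku_k/\theta_k$. This proves the first equation in (3.4), and (3.6). □

We now fit a mapping to this orbit. The bounds must be independent of $K$, because $K$ will be chosen afterwards.

**Lemma 3.4** *There is a constant $M_0\ge1$ with the following property. For every $K>0$ in case (a), and every sufficiently large $K$ in cases (b) and (c), there is a diffeomorphism $\hat F$ of $R^3$, equal to a translation outside a compact set, such that*

$$\|\hat F'\|,\ \|(\hat F')^{-1}\|,\ \|\hat F''\|\le M_0,\qquad\hat F(x_k)=(G_k,1)\ \text{ for large }k.$$

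*It is of class $C^\infty$ in cases (a) and (b), and of class $C^2$ in case (c).*

**Proof** Use $z$ instead of $t$ as a variable. Since $z^{(j+1)}=O(|z'|t^{-j})$, every $f\in S^a$ satisfies

$$\partial_\varphi^i\partial_z^jf=O\big(t^a(t|z'|)^{-j}\big).$$

In cases (a) and (b), $t|z'|$ is comparable to a power of $\log t$. So for $a<0$ all these derivatives tend to zero as $z\to0$. In case (c), $t|z'|\asymp t^{-(2\alpha-1)/(1-\alpha)}$ and $(2\alpha-1)/(1-\alpha)<1/2$. So for $a=-1$ the derivatives of order at most two tend to zero.

Such a function $f$, extended by zero across $z=0$, is thus of class $C^\infty$ or $C^2$ respectively, and vanishes to second order on $z=0$. Multiplying it by a cutoff function of $z/\varepsilon$ leaves it unchanged near $z=0$ and makes its $C^2$ norm tend to zero with $\varepsilon$.

We apply this to the remainders in the formulas for $G$ and $x$ in (3.5) and (3.6). In case (a), $\ell-1$ and the integral in (3.6) have negative order. We include them in the remainder, so that the principal part of $x$ is $(1+z)X$. In cases (b) and (c), the principal part is

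$$(1+z)e^{\kappa_0z/K}X-\frac\xi K\int_0^z(1+s)e^{\kappa_0s/K}\,ds,$$

which tends to $(1+z)X$ in $C^2$ on $|z|\le1/2$ as $K\to\infty$.

We obtain maps $\hat G(\varphi,z)$ and $\hat x(\varphi,z)$ on $|z|\le1/2$ which take the values $G_k$ and $x_k$ at $(t_k,z(t_k))$ for large $k$. They are as close as we wish in $C^2$ to $(1+z)e^{i\psi}$ and $(1+z)X$.

Consider on the planar annulus the two maps sending $((1+z)e^{i\psi},0)$ to $(\hat G,0)$ and to $\Phi^{-1}(\hat x)$. Both are $C^2$-close to the inclusion. Extend their displacements constantly in the third variable, and multiply them by a fixed compactly supported cutoff function that equals one near the unit circle. This gives diffeomorphisms $H_1$ and $H_2$ of $R^3$ that are $C^2$-close to the identity. The map

$$\hat F=H_1\circ H_2^{-1}\circ\Phi^{-1}+(0,0,1)$$

has the required properties, with $M_0$ depending only on $\Phi$. □

The next lemma turns the singular orbit into one with nonsingular matrices, without moving the points $x_k$. In it, $F_k$ denotes a vector that will become $F(x_k)$.

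**Lemma 3.5** *Let $\{\varepsilon_k\}$ be any positive sequence. For large $k$ there are vectors $F_k$, nonsingular matrices $B_k$ and numbers $\lambda_k\in\{\beta,\beta^2,\ldots\}$ such that*

$$\|F_k-(G_k,1)\|\le\varepsilon_k,\qquad\lambda_k\le\varepsilon_k,\qquad B_ks_k=-\lambda_kF_k,$$

*and (1.2) holds with $s_k=h_ku_k$ and $y_k=F_{k+1}-F_k$.*

**Proof** We seek $3\times3$ matrices $Y_k=(\tilde L_k,\ F_k)$, with last column $F_k$, and put

$$B_k=Y_k\begin{pmatrix}N(t_k)\\-(\lambda_k/h_k)u_k^T\end{pmatrix}.$$

Then $B_ks_k=-\lambda_kF_k$, and $B_k$ is nonsingular if $Y_k$ is nonsingular and $\lambda_k>0$. The update (1.2) is equivalent to

$$\tilde L_k=B_{k+1}N(t_k)^T,\qquad F_k=\frac{\theta_kF_{k+1}-B_{k+1}s_k}{\theta_k+(1-\theta_k)\lambda_k}.$$

These equations have the form $Y_k=Y_{k+1}\Pi_k(\lambda_k,\lambda_{k+1})$, where the matrix $\Pi_k$ is continuous near $(0,0)$. By (3.4), when all $\lambda_k$ vanish they have the nonsingular solution

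$$Y_k^0=\begin{pmatrix}L_k&G_k\\0&1\end{pmatrix}.$$

The substitution $Y_k=Z_kY_k^0$ gives

$$Z_k=Z_{k+1}(I+\Gamma_k),\qquad I+\Gamma_k=Y^0_{k+1}\Pi_k(\lambda_k,\lambda_{k+1})(Y_k^0)^{-1}.$$

For fixed $k$, $\Gamma_k\to0$ as $(\lambda_k,\lambda_{k+1})\to0$. Each $\lambda_k$ enters only $\Gamma_{k-1}$ and $\Gamma_k$. By taking for $\lambda_k$ sufficiently high powers of $\beta$, we can therefore make $\{\|\Gamma_k\|\}$ smaller than any prescribed positive sequence. Then

$$Z_k=\lim_{j\to\infty}(I+\Gamma_j)\cdots(I+\Gamma_k)$$

exists, solves the recursion, and satisfies $\|Z_k-I\|\le\exp(\sum_{j\ge k}\|\Gamma_j\|)-1$. We make this bound smaller than $\min\{1,\varepsilon_k/\|Y_k^0\|\}$, and also require $\lambda_k\le\varepsilon_k$. □

It remains to show that the line search selects exactly these steps.

**Theorem 3.1** *Let Assumption B hold, and let $\rho,\beta\in(0,1)$ and $\sigma_1,\sigma_2>0$ be arbitrary. Then there are a diffeomorphism $F$ of $R^3$, affine outside a compact set, an index $k_0$, and initial data $x_{k_0},B_{k_0}$ such that Algorithm 1, started at iteration $k_0$, has the following behavior. All $B_k$ are nonsingular, $\|F(x_k)\|$ tends to a positive limit, and the accumulation points of $\{x_k\}$ form a closed curve.*

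*The mapping $F$ is of class $C^\infty$ in cases (a) and (b), and of class $C^2$ in case (c). In cases (b) and (c), $\|F(x_k)\|$ is strictly decreasing.*

Such a mapping satisfies Assumption A for every initial point and every $\eta$, and its Jacobian is uniformly nonsingular on $R^3$.

**Proof** Take $K$ as in Lemma 3.4; its value is fixed below. By (3.5), $|G_k|$ is eventually strictly monotone with limit one. Hence, for large $k$, the points $x_k=\hat F^{-1}(G_k,1)$ are distinct and none of them is an accumulation point of the sequence. Choose disjoint balls about them, with radii $r_k\le1$.

Let $\phi$ be a smooth function supported in the unit ball with $\phi(0)=1$. Apply Lemma 3.5 with $\varepsilon_k\le\varepsilon2^{-k}r_k^k$, and put

$$F(x)=\hat F(x)+\sum_k\big(F_k-(G_k,1)\big)\,\phi\big((x-x_k)/r_k\big).$$

The series converges with all its derivatives, and its $C^2$ norm is $O(\varepsilon)$. For small $\varepsilon$, $F$ is therefore a diffeomorphism of the stated class with $\|F'\|,\|F''\|\le2M_0$ and $F(x_k)=F_k$.

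We also require $\varepsilon_k+\varepsilon_{k+1}=o(\theta_k|z'(t_k)|)$. Then $\|F_k\|\to\sqrt2$, and (3.5) gives

$$\|F_{k+1}\|-\|F_k\|=\frac{1+o(1)}{\sqrt2}\,\theta_kz'(t_k)\big(1+q'(t_k)\big). \tag{3.10}$$

The search direction is $p_k=s_k/\lambda_k$, and $\|p_k\|\ge h_k/\varepsilon_k\to\infty$. So (2.1) fails for large $k$, and this remains true if $F$ and the $B_k$ are multiplied by a positive constant. Multiplying them by $\sigma_1/\sigma$ preserves $p_k$ and (1.2), and has the effect of replacing $\sigma_1$ by $\sigma$ in (2.2). We may thus work with a coefficient $\sigma>0$ of our choice.

Define

$$g_k(s)=\|F(x_k+su_k)\|-\|F_k\|+\sigma s^2 .$$

A trial step of length $s$ passes (2.2) exactly when $g_k(s)\le\eta_k\|F_k\|$. It suffices to show that $s=h_k$ passes and that every $s\ge h_k/\beta$ fails.

Let $\delta_0=1/(10M_0)$, and suppose that

$$\sigma\ge\max\{M_0,\,3/\delta_0^2\}. \tag{3.11}$$

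For large $k$, every $s\ge\delta_0$ fails, because $g_k(s)\ge3-\|F_k\|$. On $[0,\delta_0]$, the function $\|F(x_k+su_k)\|$ is positive and its second derivative is at least $-2M_0$. So $g_k(s)-(\sigma-M_0)s^2$ is convex there and vanishes at zero. For $h_k/\beta\le s\le\delta_0$, this gives

$$g_k(s)\ge\frac s{h_k}\Big[g_k(h_k)+(\sigma-M_0)(\beta^{-1}-1)h_k^2\Big].$$

It is therefore enough to verify, for large $k$,

$$g_k(h_k)\le\eta_k\|F_k\|<\beta^{-1}\Big[g_k(h_k)+(\sigma-M_0)(\beta^{-1}-1)h_k^2\Big]. \tag{3.12}$$

*Case (a).* Take any $\sigma$ satisfying (3.11). We have

$$\theta_kz'(t_k)\sim\frac{K}{(1-\alpha)k\log^2k}\quad(\alpha<1),\qquad\theta_kz'(t_k)\sim\frac{K}{k\log k\,(\log\log k)^2}\quad(\alpha=1),$$

and $h_k^2$ is of smaller order. By (3.10), we can choose $K$ so that $g_k(h_k)\sim\sqrt\beta\,\eta_k\|F_k\|$. Then (3.12) holds.

*Cases (b) and (c).* Put $K'=K/(\sqrt2\langle\nu^2\rangle)$ and $\sigma=\sqrt\beta K'$. Since $h_k\sim\theta_k\nu(t_k)$, (3.10) becomes

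$$\|F_{k+1}\|-\|F_k\|=-(K'+o(1))h_k^2 .$$

So the residual norm decreases strictly, and $g_k(h_k)<0$ for large $k$. The square bracket in (3.12) equals

$$\Big((\beta^{-1/2}-1)K'-(\beta^{-1}-1)M_0+o(1)\Big)h_k^2 .$$

Since $\eta_k=O(\theta_k^2)$, the upper limit of $\eta_k\|F_k\|/h_k^2$ has a bound independent of $K$. Hence (3.11) and (3.12) hold if $K$ is large enough.

Finally, choose $k_0$ so that all the preceding statements hold for $k\ge k_0$. By induction, the algorithm generates the sequences $\{x_k\}$ and $\{B_k\}$. We have $x_k-X(t_k)\to0$, $t_k\to\infty$ and $t_{k+1}-t_k\to0$. So the set of accumulation points is the curve $X$. □

The late start can be removed by enlarging finitely many tolerances. This gives the following characterization.

**Theorem 3.2** *Let $n\ge3$, and let $\{\theta_k\}\subset(0,2]$ be given by $\theta_k=c(k+1)^{-\alpha}$ with $0\le\alpha\le1$, or by $\theta_k=c(k+2)^{-1/2}(\log(k+2))^{-\gamma}$ with $\gamma\in R$. The following are equivalent.*

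*(i) For all choices in Step 0 and all $F$ satisfying Assumption A, every infinite run of Algorithm 1 with nonsingular matrices converges to a solution of (1.1).*

*(ii) Statement (i) holds when $F$ is restricted to $C^\infty$ diffeomorphisms with $F'$, $(F')^{-1}$ and $F''$ bounded on $R^n$.*

*(iii) $\sum\theta_k^2=\infty$; that is, $\alpha\le1/2$ or $\gamma\le1/2$, respectively.*

**Proof** Theorem 2.1 with $a_k=\theta_k$ shows that (iii) implies (i), and (i) plainly implies (ii). Suppose that (iii) fails, and take the example of Theorem 3.1 in case (a) or (b).

For $k=k_0-1,\ldots,0$, choose a vector $s_k\neq0$ and put

$$x_k=x_{k+1}-s_k,\qquad B_k=B_{k+1}-\theta_k\frac{F_{k+1}s_k^T}{\|s_k\|^2},\qquad F_k=-B_ks_k .$$

These data satisfy (1.2) with $y_k=F_{k+1}-F_k$ and unit steps. Let $\mathcal B$ be a closed ball about the origin with radius larger than $\sup_{k\ge k_0}(1+\eta_k)\|F_k\|$. If each $s_k$ is long enough, then the new matrices are nonsingular, and each of the lists $\{F(x_k)\}_{k<k_0}$ and $\{F_k\}_{k<k_0}$ consists of distinct points outside $\mathcal B$.

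The set $R^3\setminus\mathcal B$ is connected and has dimension greater than one. So a diffeomorphism with compact support in this set carries the first list onto the second, in order. Compose $F$ on the left with it. No test at an index $k\ge k_0$ changes its outcome, because $\mathcal B$ is fixed pointwise and its complement is preserved. Now increase $\eta_0,\ldots,\eta_{k_0-1}$ so that the first $k_0$ unit steps pass (2.2). The resulting run starts at $k=0$ and does not converge.

For $n>3$, use the mapping $(x,x')\mapsto(F(x),x')$, the initial point $(x_0,0)$ and the initial matrix $\mathrm{diag}(B_0,I)$. Thus (ii) fails. □

## 4. Final Remark

For the sequences of Theorem 3.2, global convergence in three or more variables is decided by the series $\sum\theta_k^2$, although divergence of $\sum\theta_k$ suffices for affine equations when $\theta_k\le1$. In our examples $\|B_k^{-1}\|\to\infty$, and we make no claim that the failure survives perturbation of the initial data.

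Three questions remain open. The first is whether the same threshold holds for $n=2$, where a curve has no torsion. The second is whether every nonincreasing square summable sequence admits a counterexample. The third is whether, for $3/5\le\alpha\le1$, failure can occur with arbitrary tolerances of order $O(\theta_k^2)$.
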